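# Critical Decay Rate of the Perturbation in Proximal Iteratively Reweighted $\ell_1$ Methods for $\ell_p$ Regularization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal iteratively reweighted $\ell_1$ method for $\ell_p$ regularization shrinks its perturbation by a factor $\mu<1$ at each iteration, and its convergence theory allows any such factor. We determine how close to $1$ this factor must be for the method to find a sparse signal. For $\pm1$ spikes, orthonormalized Gaussian measurements and a small regularization parameter $\lambda$, the critical order of $1-\mu$ is $\lambda$, for every $p\in(0,1)$. If $1-\mu\le c\lambda$ and the initial perturbation is large, the signal is recovered throughout the success region of $\ell_1$ minimization. If $1-\mu\ge C\lambda\log(1/\lambda)$, a fixed fraction of the spikes is set to zero permanently. This happens at all sparsity and undersampling ratios, however large the initial perturbation is. The constants do not depend on the dimension, and on a fixed instance the logarithm can be dropped.

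## 1 Introduction

A standard way to reconstruct a sparse vector $x^\natural\in\mathbb R^n$ from $m<n$ measurements $y=Ax^\natural$ is to solve
$$
\min_{x\in\mathbb R^n}\ f(x)+\lambda\|x\|_p^p,\qquad f(x):=\tfrac12\|Ax-y\|_2^2, \tag{P}
$$
with $p\in(0,1)$ and a small $\lambda>0$. Iteratively reweighted $\ell_1$ methods [5, 12] replace $|x_i|^p$ by $(|x_i|+\epsilon)^p$ and linearize this term at the current iterate. The proximal version (PIRL1) takes one soft-thresholding step for each set of weights.

Wang, Zeng and Wang [16] studied PIRL1 with the update $\epsilon^{k+1}\le\mu\epsilon^k$. Under the Kurdyka–Łojasiewicz property they proved convergence to a stationary point at a linear or sublinear rate, for every $\mu\in(0,1)$. They observed linear convergence on problems with $\pm1$ spikes, orthonormalized Gaussian rows and random starting points. Both their theorems and their plots concern the distance to the limit of the run, which need not be near $x^\natural$. This leaves a natural question: *for which $\mu$ does PIRL1 converge to the signal?*

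It has long been recommended to start with a large perturbation and reduce it gradually [7, 15], and several positive results support this advice. Mohimani et al. [13] track the signal along a geometric smoothing schedule for the smoothed $\ell_0$ method. Chen and Gu [8] prove recovery by a projected generalized gradient method when the nonconvexity of a fixed penalty is small compared with the inverse of the initial error. Recovery thresholds have been studied for two-step reweighted basis pursuit [10], for message passing with continuation in $p$ [17], and for the log-sum penalty with adaptive smoothing [14]. For reweighted least squares, Kümmerle et al. [11] prove a global linear rate, while Aravkin et al. [2] construct special instances on which a standard smoothing update fails. We know of no result showing that a reweighted $\ell_1$ method *needs* slow decay on typical instances, or identifying how slow it must be.

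In this paper we answer the question on the test problem of [16], without noise and with the step size $1/L_f=1$. The relevant quantity is the *effective perturbation*
$$
\hat\epsilon:=\min\Big\{\epsilon_0,\ \Big(\frac{\lambda}{1-\mu}\Big)^{1/(2-p)}\Big\}. \tag{1}
$$
Perturbations above $\hat\epsilon$ are passed too quickly to have much effect, so a large $\epsilon_0$ cannot compensate for fast decay.

Theorem 6 shows recovery when $1-\mu\le c\lambda$, by adapting the distance argument of [8] and the tracking idea of [13]. Our main results are two converses. Theorem 7 shows that on a fixed instance with $\hat\epsilon$ small, a spike that has the wrong sign after the first gradient step is never recovered. Theorem 8 shows, with constants independent of the dimension, that a fixed fraction of the spikes is lost once $1-\mu\ge C\lambda\log(1/\lambda)$. In particular, for any fixed $\mu$ and all small $\lambda$, PIRL1 fails on problems that $\ell_1$ minimization solves exactly.

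### 1.1 Notation

For $u\in\mathbb R^n$ we use the normalized norms $[u]_2:=\|u\|_2/\sqrt n$ and $[u]_1:=\|u\|_1/n$, so that $[u]_1\le[u]_2$. For an index set $J$, the vector $u_J$ agrees with $u$ on $J$ and vanishes elsewhere, and $A_J$ consists of the columns of $A$ indexed by $J$. Powers of vectors are taken componentwise. The support of $x^\natural$ is $S$, and its elements are called spikes.

The matrix $A$ always has orthonormal rows, and we put
$$
P:=A^TA,\qquad Q:=I-P,\qquad \theta:=1-\frac mn,\qquad N:=Q-\theta I,\qquad \tau:=\lambda^{1/(2-p)}.
$$
Thus $Q$ projects onto $\ker A$, $f(x)=\frac12\|\nabla f(x)\|_2^2$ and $\lambda\tau^p=\tau^2$. We assume $\lambda\le1$.

## 2 The PIRL1 method for sparse signal recovery

We consider the method of [16] with $\beta=L_f=1$ and a perturbation common to all components.

> **Algorithm 1 (PIRL1).** Input: $\mu\in(0,1)$, $\epsilon_0\ge\tau$ and $x^0$. For $k=0,1,\dots$:
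>
> 1. Set $w_i^k=p(|x_i^k|+\epsilon_k)^{p-1}$ and $z^k=x^k-\nabla f(x^k)$.
> 2. Set $x_i^{k+1}=\operatorname{sign}(z_i^k)\max\{|z_i^k|-\lambda w_i^k,\,0\}$.
> 3. Choose $0<\epsilon_{k+1}\le\mu\epsilon_k$.

The choice in step 3 may depend on the iterates. The point $z^k$ is the projection of $x^k$ onto $\{x: Ax=y\}$. We write
$$
\bar x:=x^\natural+Q(x^0-x^\natural)=z^0,\qquad v^k:=z^k-x^{k+1},\qquad d^k:=x^{k+1}-x^k .
$$

Our probabilistic statements refer to the following model.

**Assumption 1.** As $n\to\infty$, $m/n\to\delta\in(0,1)$ and $|S|/n\to\rho\in(0,1)$, with $x^\natural\in\{-1,0,1\}^n$. The matrix $A$ is obtained by orthonormalizing the rows of a standard Gaussian matrix independent of $(x^\natural,x^0)$. For a constant $\sigma\ge1$, the vector $h^0:=x^0-x^\natural$ satisfies
$$
[h^0]_2\ge1/\sigma,\qquad \sum_{i=1}^n\exp\big((h_i^0)^2/\sigma^2\big)\le2n .
$$

By Jensen's inequality, $[h^0]_2\le\sigma$. For a suitable $\sigma$, the conditions on $h^0$ hold for $x^0=0$, and with probability tending to one for a Gaussian starting point. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p,\delta,\rho,\sigma$ and may change from line to line.

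### 2.1 Basic properties

For an index set $Z$, define the partial objective
$$
F_Z^k:=f(x^k)+\lambda\sum_{j\in Z}(|x_j^k|+\epsilon_k)^p .
$$
We write $F^k$ when $Z=\{1,\dots,n\}$. Part (c) below extends the descent inequality of [16] to these partial objectives.

**Proposition 2.** *The iterates of Algorithm 1 have the following properties.*

*(a) $v_i^k=\operatorname{sign}(z_i^k)\min\{|z_i^k|,\lambda w_i^k\}$, and*
$$
z^{k+1}=z^k-Qv^k,\qquad \nabla f(x^{k+1})=-Pv^k,\qquad Qd^k=-Qv^k .
$$

*(b) $|v_i^k|\le\tau+|\nabla_if(x^k)|$. If $|x_i^k|>\tau$, then $|v_i^k|\le\tau$.*

*(c) $F_Z^{k+1}\le F_Z^k-\frac12\|d^k\|_2^2+\|v^k_{Z^c}\|_2\|d^k\|_2$. In particular, $F^{k+1}\le F^k-\frac12\|d^k\|_2^2$ and $d^k\to0$.*

*Proof.* (a) The first formula restates step 2. The others follow by projecting $x^{k+1}=z^k-v^k$ onto $\{x:Ax=y\}$.

(b) If $|x_i^k|>\tau$, then $|v_i^k|\le\lambda\tau^{p-1}=\tau$. Otherwise $|v_i^k|\le|z_i^k|\le\tau+|\nabla_if(x^k)|$.

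(c) Since $\nabla f(x^k)=-d^k-v^k$ and $\nabla f$ is $1$-Lipschitz,
$$
f(x^{k+1})-f(x^k)\le-\tfrac12\|d^k\|_2^2-\langle v^k,d^k\rangle .
$$
We have $v_j^kx_j^{k+1}=\lambda w_j^k|x_j^{k+1}|$ and $|v_j^k|\le\lambda w_j^k$. By concavity,
$$
\lambda(|x_j^{k+1}|+\epsilon_{k+1})^p-\lambda(|x_j^k|+\epsilon_k)^p\le\lambda w_j^k(|x_j^{k+1}|-|x_j^k|)\le v_j^kd_j^k .
$$
Sum over $j\in Z$ and add the two bounds. ∎

The next lemma explains definition (1). Note that $\hat\epsilon\ge\tau$.

**Lemma 3.** *Let $k_0\ge1$ be the first index with $\epsilon_{k_0}<\hat\epsilon$. Then*
$$
[x^{k_0}-z^0]_2\le\frac{\hat\epsilon}{1-p},\qquad [z^{k_0}-z^0]_2\le\frac{\hat\epsilon}{1-p},\qquad [\nabla f(x^{k_0})]_2\le\tau .
$$

*Proof.* For $k<k_0$ we have $\epsilon_k\ge\hat\epsilon\mu^{-(k_0-1-k)}$ and $[v^k]_2\le\lambda\epsilon_k^{p-1}\le\tau$. This gives the last bound by Proposition 2(a).

For the other two, it suffices to show $\sum_{k<k_0}[v^k]_2\le\hat\epsilon/(1-p)$. If $\hat\epsilon=\epsilon_0$, then $k_0=1$ and the sum is at most $\tau$. Otherwise, using $1-\mu^{1-p}\ge(1-p)(1-\mu)$, it is at most
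$$
\frac{\lambda\hat\epsilon^{p-1}}{(1-p)(1-\mu)}=\frac{\hat\epsilon}{1-p}.\qquad ∎
$$

### 2.2 Properties of the measurement matrix

The phase transition of $\ell_1$ minimization, known as the Donoho–Tanner threshold, lies at
$$
\delta_1(\rho):=\min_{t\ge0}\big\{\rho(1+t^2)+(1-\rho)\,\mathbb E(|g|-t)_+^2\big\},\qquad g\sim\mathcal N(0,1);
$$
see [1]. The following facts are standard.

**Lemma 4.** *Let Assumption 1 hold.*

*(a) Almost surely the instance is in* general position*: any $m$ columns of $A$ are linearly independent, and if $|B|<m$ and $y\in\operatorname{range}(A_B)$, then $B\supseteq S$.*

*(b) If $\delta>\delta_1(\rho)$, there is $\kappa=\kappa(\delta,\rho)\in(0,1]$ such that, with probability tending to one,*
$$
\|u_{S^c}\|_1-|\langle x^\natural,u\rangle|\ge\kappa\sqrt n\,\|u\|_2\qquad\text{for all }u\in\ker A. \tag{2}
$$

*Proof.* (a) Both properties are unchanged by invertible row operations, so we may take $A$ Gaussian. The first is then clear. For the second, suppose $i\in S\setminus B$ and condition on all columns except the $i$th. Then $y$ has a density, while $\operatorname{range}(A_B)$ is a fixed proper subspace.

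(b) We use Gordon's theorem [9] in the following form [6]. A closed subset $T$ of the unit sphere with $w(T):=\mathbb E\max_{u\in T}\langle g,u\rangle<\sqrt{m-1}$, where $g$ is a standard Gaussian vector, meets $\ker A$ with probability at most $\exp(-(\sqrt{m-1}-w(T))^2/2)$.

Let $T$ consist of the unit vectors with $\|u_{S^c}\|_1+\langle x^\natural,u\rangle\le\kappa\sqrt n$. For $u\in T$ and $\xi\in\partial\|x^\natural\|_1$, we have $\langle g,u\rangle\le\|g-t\xi\|_2+t\kappa\sqrt n$. Take the minimizing $t$ in $\delta_1(\rho)$, minimize over $\xi$ and apply Jensen's inequality. This gives
$$
w(T)\le\sqrt n\,\big(\sqrt{\delta_1(\rho)}+t\kappa+o(1)\big).
$$
For small $\kappa$, the set $T$ therefore misses $\ker A$ with probability tending to one. Applying this to $u$ and $-u$ gives (2). ∎

The next lemma controls the components of $\bar x$ near zero and the action of $N$ on small index sets. Its proof combines the usual net and block-splitting arguments for restricted isometries with a conditioning step of the kind used for message passing [3, 4].

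**Lemma 5.** *Let Assumption 1 hold and fix $r\in(0,1)$. Put*
$$
L:=\sqrt{\log(e/r)},\qquad \psi_i:=\operatorname{sign}(\bar x_i)\max\{|\bar x_i|,r\}^{p-1}.
$$
*With probability tending to one the following hold, with constants independent of $r$.*

*(a) For every $b\ge r$, at most $Cbn$ indices satisfy $|\bar x_i|\le b$. At least $crn$ spikes satisfy $|\bar x_i|\le r$, and at least $cn$ spikes satisfy $x_i^\natural\bar x_i\le-1$.*

*(b) For all $\alpha\in[r,1]$, all $J$ with $|J|\le\alpha n$ and all $u\in\mathbb R^n$,*
$$
[(Nu)_J]_2\le CL\big(\sqrt\alpha\,[u]_2+[u]_1\big).
$$

*(c) For the same $\alpha$ and $J$, $\ [(N\psi)_J]_2\le CL\sqrt\alpha\,[\psi]_2$.*

*Proof.* Condition on $(x^\natural,x^0)$. Write $o(1)$ for a vector whose norm $[\cdot]_2$ tends to zero in probability.

Let $Q'$ be a uniformly random orthogonal projection of rank $\theta n+O(1)$ in a subspace $V$ of bounded codimension, and fix $0\ne u\in V$. By rotation invariance,
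$$
Q'u=\theta'u+\sqrt{\theta'(1-\theta')}\,\|u\|_2\,\omega .
$$
Here $\theta'=\|Q'u\|_2^2/\|u\|_2^2$ satisfies $\theta'-\theta\to0$ in probability, and $\omega$ is uniform on the unit sphere of $V\cap u^\perp$. Realizing $\omega$ as the normalized projection of a standard Gaussian vector $g\in\mathbb R^n$, we get
$$
Q'u=\theta u+\sqrt{\theta(1-\theta)}\,[u]_2\,(g+o(1)). \tag{3}
$$

(a) By (3), $\bar x=\tilde x+o(1)$, where
$$
\tilde x=x^\natural+\theta h^0+\sqrt{\theta(1-\theta)}\,[h^0]_2\,g. \tag{4}
$$
The components of $\tilde x$ are independent Gaussians with variance between $c$ and $C$. Hence $\mathbb P(|\tilde x_i|\le2b)\le Cb$. At least half of the spikes have $|h_i^0|\le C$, and for these
$$
\mathbb P(|\tilde x_i|\le r/2)\ge cr,\qquad \mathbb P(x_i^\natural\tilde x_i\le-2)\ge c .
$$
Only $o(n)$ indices have $|\bar x_i-\tilde x_i|>r/2$. The law of large numbers now gives (a), since it suffices to treat the finitely many values $b=2^jr\le2$.

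(b) For a fixed unit vector $u$, concentration on the sphere gives $\mathbb P(|\langle u,Nu\rangle|>t)\le2e^{-cnt^2}$. Choose a $1/4$-net of the unit sphere of each coordinate subspace of dimension at most $2\alpha n$. Together these nets have at most $\exp(C\alpha n\log(e/\alpha))$ points. A union bound over the nets and over dyadic $\alpha$ shows that every submatrix of $N$ with at most $\alpha n$ rows and columns has norm at most $CL\sqrt\alpha$.

Now split an arbitrary $u$ into blocks of $j=\lfloor\alpha n\rfloor$ components, in order of decreasing magnitude. The Euclidean norms of the blocks sum to at most $\|u\|_2+\|u\|_1/\sqrt j$, which proves (b).

(c) The plane $V_0=\operatorname{span}(h^0,Qh^0)$ is invariant under $Q$. Given $Qh^0$, the vector $\psi$ is fixed, and the restriction of $Q$ to $V_0^\perp$ is a uniformly random projection of rank $n-m-1$.

Write $\psi=\psi'+\psi''$ with $\psi'\in V_0$ and $\psi''\perp V_0$. The vector $N\psi'$ lies in $V_0$, which by (3) is spanned by the asymptotically orthogonal vectors $h^0$ and $g+o(1)$. Applying (3) conditionally to $\psi''$ produces another standard Gaussian vector $g'$. Hence
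$$
N\psi=[\psi]_2\,\big(a_1h^0+a_2g+a_3g'+o(1)\big),\qquad |a_1|,|a_2|,|a_3|\le C .
$$
With probability tending to one, each $u\in\{h^0,g,g'\}$ satisfies $\sum_i\exp(u_i^2/C)\le2n$. Jensen's inequality on $J$ then gives $[u_J]_2^2\le C\alpha\log(e/\alpha)$. The term $o(1)$ is negligible because $\alpha\ge r$. ∎

## 3 Recovery under slow decay

We first show that it is safe to decrease $\epsilon_k$ by half of the threshold that the method applies to a zero component.

**Theorem 6.** *Let $x^\natural\in\{-1,0,1\}^n$. Suppose that (2) holds and $[x^0-x^\natural]_2\le\sigma$, where $\sigma\ge1$. Put $\epsilon_*:=2\sigma/\kappa$ and $M:=(8/\kappa^2)^{1/(2-p)}$. There are $\lambda_0,C>0$, depending only on $p,\kappa,\sigma$, with the following property. If $\lambda\le\lambda_0$, $\epsilon_0\ge\epsilon_*$ and*
$$
\epsilon_k-\epsilon_{k+1}\le\tfrac12\lambda p\,\epsilon_k^{p-1}\qquad\text{whenever }\epsilon_k\ge M\tau\text{ and }\epsilon_{k+1}<\epsilon_*, \tag{5}
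$$
*then $[x^k-x^\natural]_2\le C\tau$ for every $k$ with $\epsilon_k<M\tau$.*

*For $\epsilon_k=\epsilon_0\mu^k$, condition (5) holds if $1-\mu\le\frac p2(2\epsilon_*)^{p-2}\lambda$.*

*Proof.* Take $\lambda_0$ so small that $M\tau\le\epsilon_*$, and let $k_1$ be the first index with $\epsilon_{k_1}<M\tau$. Put
$$
b_k:=[x^k-x^\natural]_2,\qquad R_k:=\tfrac\kappa2\min\{\epsilon_k,\epsilon_*\}.
$$
We show by induction that $b_k\le R_k$ for $k\le k_1$. This is true for $k=0$.

Suppose it holds for some $k<k_1$, and write $u=Q(x^k-x^\natural)$ and $\nu=\lambda p\epsilon_k^{p-1}$. Since $x^{k+1}-x^\natural=u-v^k$ and $\lambda w_i^k\le\nu$,
$$
\begin{aligned}
\|x^{k+1}-x^\natural\|_2^2&\le\|u\|_2^2-2\langle v^k,x^{k+1}-x^\natural\rangle\\
&\le\|u\|_2^2-2\lambda\sum_iw_i^k(|x_i^{k+1}|-|x_i^\natural|)\\
&\le\|u\|_2^2-2\lambda\sum_iw_i^k(|x_i^\natural+u_i|-|x_i^\natural|)+2n\nu^2 .
\end{aligned}
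$$
The number $\lambda w_i^k$ differs from $\lambda p(|x_i^\natural|+\epsilon_k)^{p-1}$ by at most $\nu|x_i^k-x_i^\natural|/\epsilon_k$. These reference weights equal $\nu$ off $S$ and have a common smaller value on $S$. By (2) and the Cauchy–Schwarz inequality,
$$
\frac\lambda n\sum_iw_i^k(|x_i^\natural+u_i|-|x_i^\natural|)\ge\nu\Big(\kappa-\frac{b_k}{\epsilon_k}\Big)[u]_2\ge\frac{\kappa\nu}2[u]_2 .
$$
Hence $b_{k+1}^2\le[u]_2^2-\kappa\nu[u]_2+2\nu^2$.

The choice of $M$ gives $\nu\le\kappa R_k/4$. On the range $0\le[u]_2\le R_k$, the last bound is therefore largest at $[u]_2=R_k$, and
$$
b_{k+1}^2\le R_k^2-\tfrac12\kappa\nu R_k\le(R_k-\kappa\nu/4)^2\le R_{k+1}^2,
$$
where the final step uses (5). This completes the induction.

At $k_1$, both $b_{k_1}$ and $\epsilon_{k_1}$ are at most $M\tau$. Subadditivity of $t^p$ gives $F^{k_1}\le\lambda|S|+Cn\tau^2$. Let $k\ge k_1$ and $h=x^k-x^\natural$. From $F^k\le F^{k_1}$ and $|1+t|^p\ge1-|t|$ we obtain
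$$
\tfrac12[Ph]_2^2+\frac\lambda n\|h_{S^c}\|_p^p\le C\tau^2+\lambda b_k. \tag{6}
$$
If $[Ph]_2\ge\kappa b_k/4$, then (6) and $\lambda\le\tau$ give $b_k\le C\tau$. Otherwise, (2) applied to $Qh$ gives
$$
[h_{S^c}]_1\ge\kappa b_k-2[Ph]_2\ge\kappa b_k/2 .
$$
Hölder's inequality $[h_{S^c}]_1^{2-p}\le n^{-1}\|h_{S^c}\|_p^p\,b_k^{2-2p}$ then yields $n^{-1}\|h_{S^c}\|_p^p\ge\kappa^2b_k^p/4$. In both cases, (6) shows that
$$
b_k^{1-p}\le\kappa^2/8\quad\Longrightarrow\quad b_k\le C\tau .
$$
By Proposition 2(b), $b_{k+1}\le2b_k+\tau$. For small $\lambda_0$, induction therefore gives $b_k\le C\tau$ for all $k\ge k_1$.

For the last assertion, note that $\mu\ge1/2$, so $\epsilon_{k+1}<\epsilon_*$ implies $\epsilon_k<2\epsilon_*$. ∎

Condition (5) also holds for the rule
$$
\epsilon_{k+1}=\max\big\{\epsilon_k-\tfrac12\lambda p\,\epsilon_k^{p-1},\ \tfrac12\epsilon_k\big\}, \tag{7}
$$
which has no decay factor to tune. Under (7), $\epsilon_k^{2-p}$ drops by at least $\lambda p/2$ per step while $\epsilon_k\ge\tau$. The accuracy $C\tau$ is thus reached within $1+2\epsilon_0^{2-p}/(\lambda p)$ iterations.

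## 4 Loss of the signal under fast decay

It is known that a component stays at zero once its weight exceeds a global gradient bound [15, Theorem 1]. That result does not say which components are caught. We show that spikes are among them.

### 4.1 A fixed instance

A small component can be pushed away from zero by other small components, whose weights are also large. We therefore follow a whole group of small components through its partial objective.

**Theorem 7.** *Let $x^\natural\in\{-1,0,1\}^n$ and let the instance be in general position. There is $\epsilon_A>0$, depending only on $A,x^\natural,p$, such that the following holds for every run of Algorithm 1 with $\hat\epsilon\le\epsilon_A$, from any starting point. If $i\in S$ and*
$$
x_i^\natural\bar x_i<-\frac{\sqrt n\,\hat\epsilon}{1-p},
$$
*then $x_i^\natural x_i^k\le0$ for all sufficiently large $k$.*

*Proof.* We begin with two consequences of general position. A nonzero vector in the row space of $A$ has fewer than $m$ zeros. Hence there is $\zeta\in(0,1]$ such that
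$$
\|Qu\|_2\ge\zeta\|u\|_2\quad\text{and}\quad\|Pu\|_2\le(1-\zeta^2/2)\|u\|_2\qquad\text{if }u\text{ has at most }n-m\text{ nonzeros}. \tag{8}
$$
There is also $\eta\in(0,1/2]$ such that, for every $i\in S$,
$$
\|Ax-y\|_2\le\eta\ \text{ and }\ x_i^\natural x_i\le\tfrac12\quad\Longrightarrow\quad\#\{j:|x_j|\le\eta\}\le n-m. \tag{9}
$$
Indeed, if the conclusion fails, setting these components to zero gives a vector $x'$ with support $B$, $|B|<m$, and $\|Ax'-y\|_2\le(1+\sqrt n)\eta$. There are finitely many such $B$, so for small $\eta$ this forces $y\in\operatorname{range}(A_B)$ and hence $B\supseteq S$. Since $A_B$ is injective, $\|x'-x^\natural\|_2=O(\eta)$, contradicting $|x_i'-x_i^\natural|\ge1/2$.

Recall that $\tau\le\hat\epsilon$, so $\tau$ and $\lambda$ are small when $\epsilon_A$ is. By symmetry assume $x_i^\natural=1$. Lemma 3 gives $x_i^{k_0}<0$. We may assume that there is a first $k_1>k_0$ with $x_i^{k_1}>0$, since otherwise we are done.

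*Step 1: the state at the crossing.* Put $C_2:=2\sqrt n/\zeta^2$ and take $\epsilon_A\le\eta/C_2$. We claim that $\|\nabla f(x^k)\|_2\le C_2\tau$ for $k_0\le k\le k_1$. Lemma 3 gives this at $k_0$.

If it holds at some $k<k_1$, then by (9) at most $n-m$ indices have $|x_j^k|\le\tau$. By Proposition 2(b), $v^k=v'+v''$, where $v'$ is supported on these indices, $\|v'\|_2\le\|\nabla f(x^k)\|_2$ and $\|v''\|_\infty\le\tau$. By (8),
$$
\|\nabla f(x^{k+1})\|_2=\|Pv^k\|_2\le(1-\zeta^2/2)C_2\tau+\sqrt n\,\tau=C_2\tau,
$$
which proves the claim. In particular $0<x_i^{k_1}\le z_i^{k_1-1}\le C_2\tau$, and
$$
F_{\{i\}}^{k_1}\le\lambda\big(C_2^2/2+(C_2+1)^p\big)\hat\epsilon^p. \tag{10}
$$

*Step 2: locked sets.* Choose $T>1$ with $\sqrt n\,(T^p-1)^{(p-1)/p}\le\zeta/8$, and put $\eta_j:=\eta T^{j-n}$ for $j=1,\dots,n$. Call a set $Z\ni i$ *locked* at time $k$ if
$$
F_Z^k\le\lambda\,\eta_{|Z|}^p .
$$
For small $\epsilon_A$, the set $\{i\}$ is locked at time $k_1$ by (10). We also require $2\lambda\le\eta^2$ and $2n\hat\epsilon^p\le\eta_1^p$.

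Let $Z$ be maximal among the sets locked at a time $k\ge k_1$, and write $\vartheta=\eta_{|Z|}$. We show that $Z$ is locked at time $k+1$. By (9), $|Z|\le n-m$. For $j\in Z$ we have $w_j^k\ge p\vartheta^{p-1}$. For $j\notin Z$, maximality gives $(|x_j^k|+\epsilon_k)^p>(T^p-1)\vartheta^p$. Therefore
$$
\|v^k_{Z^c}\|_2\le a:=\tfrac18\zeta\lambda p\,\vartheta^{p-1}.
$$

If $\|d^k\|_2\ge2a$, Proposition 2(c) gives $F_Z^{k+1}\le F_Z^k$.

If $\|d^k\|_2<2a$, then (8) and $Qv^k=-Qd^k$ give $\zeta\|v_Z^k\|_2\le3a$. Hence $\|v^k\|_2\le\frac12\lambda p\vartheta^{p-1}$. For $j\in Z$ this is less than $\lambda w_j^k$, so $x_Z^{k+1}=0$. Using $\lambda\le\vartheta^{2-p}$, we get
$$
F_Z^{k+1}\le\tfrac12\|v^k\|_2^2+\lambda n\hat\epsilon^p\le\tfrac18\lambda\vartheta^p+\tfrac12\lambda\vartheta^p\le\lambda\vartheta^p .
$$

Thus some set is locked at every $k\ge k_1$. Since $d^k\to0$ and $a\ge\zeta\lambda p/8$, the second case occurs for all large $k$, and then $x_i^{k+1}=0$. ∎

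If $x^0$ has independent $\mathcal N(0,\sigma_0^2)$ components, (4) shows that the fraction of spikes with $x_i^\natural\bar x_i<0$ tends to
$$
\Phi\Big(-\delta\big/\sqrt{(1-\delta)(\sigma_0^2+\delta\rho)}\Big),
$$
where $\Phi$ is the standard normal distribution function. For the ratios $\delta=1/2$ and $\rho=1/16$ used in [16], and $\sigma_0=1$, this is about $24\%$.

### 4.2 A bound independent of the dimension

The constant $\epsilon_A$ obtained above deteriorates quickly with $n$, so Theorem 7 says nothing when $\lambda$ and $\mu$ are fixed and $n$ grows. For that regime we follow the spikes that start within a small distance $r$ of zero. Their own weights drive them to zero in $O(r^{2-p}/\lambda)$ steps. The main task is to show that the other components cannot rescue them in that time.

**Theorem 8.** *Let Assumption 1 hold. There are $c_1,C_1,\lambda_1>0$, depending only on $p,\delta,\rho,\sigma$, such that the following holds with probability tending to one. For every $\lambda\le\lambda_1$ and every run of Algorithm 1 from $x^0$ with*
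$$
1-\mu\ge C_1\lambda\log(1/\lambda),
$$
*at least $c_1n$ spikes satisfy $x_i^k=0$ for all sufficiently large $k$.*

*Proof.* We work on the event of Lemma 5, for a small $r$ that will be fixed in Step 3. The constants $c,C$ do not depend on $r$. Put
$$
\gamma:=\frac{1-p}2,\qquad C_0:=\frac6{p\theta},\qquad C_1:=\frac3{(1-p)r^{2-p}},\qquad K:=2\Big\lceil\frac{C_0r^{2-p}}\lambda\Big\rceil .
$$
Since $\hat\epsilon^{2-p}\le1/\log(1/\lambda)$, we can choose $\lambda_1$, depending on $r$, so that $\hat\epsilon^p\le r^2$. Then $\tau\le\hat\epsilon\le r^2$ and $K\lambda\le4C_0r^{2-p}$. By Lemma 3,
$$
[x^{k_0}-\bar x]_2+[z^{k_0}-\bar x]_2\le Cr^2,\qquad f(x^{k_0})\le\lambda nr^2. \tag{11}
$$
In Steps 1–4, sums over $k$ run over $k_0\le k<k_0+K$.

Let $q_i:=r/\max\{|\bar x_i|,r\}$. By Lemma 5(a), the fraction of indices with $q_i>2^{-j-1}$ is at most $\min\{1,C2^jr\}$. Summing over $j\ge0$ gives
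$$
[q^{1-p}]_2^2\le[q^{1-p}]_1\le Cr^{2\gamma},\qquad [q^{2-p}]_2^2\le Cr. \tag{12}
$$
We will compare $v^k$ with the fixed vector $\bar v:=\lambda p\psi$. By (12), $K[\bar v]_2\le Cr^{1+\gamma}$.

*Step 1: the iterates move little.* Define
$$
D_i:=|x_i^{k_0}-\bar x_i|+\sum_k|d_i^k|,\qquad \Lambda:=[x^{k_0}-\bar x]_2+\sum_k[d^k]_2,
$$
so that $[D]_2\le\Lambda$. For $a,t\ge0$,
$$
(a+t)^p-(a-t)_+^p\le\begin{cases}2a^{p-1}t,&a\ge r,\\ r^p+r^{p-1}t,&a<r.\end{cases}
$$
Apply this with $a=|\bar x_i|$ and $t=D_i+\hat\epsilon$. Together with (11), (12) and Lemma 5(a), it gives
$$
F^{k_0}-F^{k_0+K}\le C\lambda n\big(r^{1+p}+r^{p-1+\gamma}\Lambda\big).
$$
By Proposition 2(c) and the Cauchy–Schwarz inequality,
$$
\Lambda^2\le Cr^4+2K\sum_k[d^k]_2^2\le C\big(r^3+r^{1+\gamma}\Lambda\big).
$$
Since $\gamma<1/2$, we conclude that
$$
\Lambda\le Cr^{1+\gamma}. \tag{13}
$$

*Step 2: the total shrinkage is small.* Let $\mathcal B$ be the set of indices $i$ such that either $|\bar x_i|\le16C_0r$, or $|x_i^k-\bar x_i|>|\bar x_i|/2$ for some $k_0\le k\le k_0+K$. For small $r$, each $i\in\mathcal B$ has $|\bar x_i|\le\sqrt r$ or $D_i>\sqrt r/2$. Hence $|\mathcal B|\le C\sqrt r\,n$ by Lemma 5(a) and (13).

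For $i\notin\mathcal B$, the component $x_i^{k+1}$ has the sign of $\bar x_i$, so $v_i^k=\lambda w_i^k\operatorname{sign}(\bar x_i)$. It follows that
$$
|v_i^k|\le2|\bar v_i|,\qquad |v_i^k-\bar v_i|\le\lambda r^{p-2}q_i^{2-p}(D_i+\hat\epsilon)\qquad(i\notin\mathcal B), \tag{14}
$$
the second bound by the mean value theorem.

If $u$ is supported on $\mathcal B$, Lemma 5(b) gives $|\langle u,Nu\rangle|\le CLr^{1/4}\|u\|_2^2$. For small $r$ this implies $\|Qu\|_2^2\ge\frac\theta2\|u\|_2^2$. Taking $u=v^k_{\mathcal B}$ and using $Qv^k=-Qd^k$ and (14), we get $[v^k]_2\le C([d^k]_2+[\bar v]_2)$. Therefore
$$
\sum_k\big([v^k]_2+[\bar v]_2\big)\le Cr^{1+\gamma}. \tag{15}
$$

*Step 3: the components near zero are only weakly disturbed.* By Proposition 2(a),
$$
z_i^{k+1}=z_i^k-\theta v_i^k-(Nv^k)_i. \tag{16}
$$
The middle term pulls the component toward zero, and we regard the last term as a disturbance. Define
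$$
W_i:=|x_i^{k_0}-\bar x_i|+|z_i^{k_0}-\bar x_i|+\sum_k|(Nv^k)_i|,\qquad E_i:=\sum_k|v_i^k-\bar v_i| .
$$
Since $v_i^k$ has the sign of $z_i^k$ and $|v_i^k|\le|z_i^k|$, equation (16) gives
$$
|z_i^{k+1}|\le|z_i^k|-\theta|v_i^k|+|(Nv^k)_i| .
$$
Summing, and using $|x_i^{k+1}|\le|z_i^k|$, we obtain for every $i$
$$
\max_{k_0\le k\le k_0+K}|x_i^k|\le|\bar x_i|+W_i,\qquad \theta\sum_k|v_i^k|\le|\bar x_i|+W_i. \tag{17}
$$

We claim that
$$
|\bar x_i|\le\max\{16C_0r,\,4W_i\}\qquad\text{for }i\in\mathcal B. \tag{18}
$$
Suppose that $i$ violates this bound. Then $|x_i^{k_0}-\bar x_i|\le|\bar x_i|/2$. As long as $|x_i^j-\bar x_i|\le|\bar x_i|/2$ for $k_0\le j\le k$, we have $|v_i^j|\le\lambda r^{p-1}$ for these $j$. By (16) and $x^{k+1}=z^k-v^k$,
$$
|x_i^{k+1}-\bar x_i|\le W_i+K\lambda r^{p-1}\le W_i+4C_0r\le|\bar x_i|/2 .
$$
By induction $i\notin\mathcal B$, which proves (18).

We now bound $E$ and $W$ in terms of each other. Let $i\in\mathcal B$, and note that $K|\bar v_i|\le Cr$. By (17) and (18), $E_i\le C(r+W_i)$ if $|\bar x_i|\le16C_0r$, and $E_i\le CW_i$ otherwise. Thus
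$$
[E_{\mathcal B}]_1\le Cr^2+C[W_{\mathcal B}]_1\le Cr^2+Cr^{1/4}[W_{\mathcal B}]_2 .
$$
By (12)–(14), $[E_{\mathcal B^c}]_1\le C[q^{2-p}]_2(\Lambda+\hat\epsilon)\le Cr^{3/2+\gamma}$. Hence
$$
[E]_1\le Cr^{3/2+\gamma}+Cr^{1/4}[W_{\mathcal B}]_2. \tag{19}
$$

Conversely, write $Nv^k=N\bar v+N(v^k-\bar v)$. Apply Lemma 5(c) to the first term and Lemma 5(b) to the second. With (11) and (15), this gives
$$
[W_J]_2\le CL\big(\sqrt\alpha\,r^{1+\gamma}+[E]_1\big)\qquad\text{whenever }|J|\le\alpha n,\ \alpha\in[r,1]. \tag{20}
$$
Use (20) with $J=\mathcal B$ and $\alpha=C\sqrt r$ in (19):
$$
[E]_1\le CLr^{3/2+\gamma}+CLr^{1/4}[E]_1 .
$$
For small $r$ the last term can be absorbed, so $[E]_1\le CLr^{3/2+\gamma}$.

Finally, take $J:=\{i\in S:|\bar x_i|\le r\}$, for which $crn\le|J|\le Crn$. Then (20) gives $[W_J]_2\le CL^2r^{3/2+\gamma}$. At most $CL^4r^{1+2\gamma}n$ indices in $J$ can therefore have $W_i>r$. We now fix $r$ so small that this number is at most $|J|/2$ and the earlier requirements hold. The set
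$$
J_0:=\{i\in S:\ |\bar x_i|\le r,\ W_i\le r\}
$$
then has at least $2c_1n$ elements, for a constant $c_1>0$.

*Step 4: every component in $J_0$ reaches zero.* Let $i\in J_0$. By (17), $|x_i^k|+\epsilon_k\le3r$ for $k_0\le k\le k_0+K$, and $\sum_k|v_i^k|\le2r/\theta$. Whenever $x_i^{k+1}\ne0$, we have
$$
|v_i^k|=\lambda w_i^k>\lambda pr^{p-1}/3 .
$$
This can happen for fewer than $C_0r^{2-p}/\lambda\le K/2$ of the $K$ steps. Hence $x_i^k=0$ for some $k\ge k_0+K/2$.

*Step 5: few components ever leave zero again.* For $k\ge k_0$ we have $\|\nabla f(x^k)\|_2^2\le2F^{k_0}\le C\lambda n$. If $x_i^k=0$ and $x_i^{k+1}\ne0$, then $|\nabla_if(x^k)|>\lambda p\epsilon_k^{p-1}$. At most $Cn\epsilon_k^{2-2p}/\lambda$ components can therefore leave zero at step $k$.

Since $\epsilon_k\le\mu^{k-k_0}$ and $1-\mu^{2-2p}\ge(1-p)\lambda$, the number that leave zero at some $k\ge k_0+K/2$ is at most
$$
\frac{Cn\,\mu^{(1-p)K}}{\lambda(1-\mu^{2-2p})}\le\frac{Cn}{\lambda^2}\exp\big(-(1-p)(1-\mu)K\big)\le Cn\lambda .
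$$
The last inequality uses $K\ge r^{2-p}/\lambda$ and the choice of $C_1$. For small $\lambda_1$ this number is at most $c_1n$. Hence at least $c_1n$ components in $J_0$ stay at zero forever. ∎

Theorem 8 tolerates noise. If $y=Ax^\natural+e$ with $\|e\|_2\le r^2\sqrt n$, then $z^0=\bar x+A^Te$. Proposition 2, Lemma 3 and (11) remain valid, so the proof is unchanged.

## 5 The critical decay rate

We now combine the three theorems for the geometric schedule.

**Corollary 9.** *Let Assumption 1 hold with $\delta>\delta_1(\rho)$, and let $\epsilon_k=\epsilon_0\mu^k$. With probability tending to one, there is a finite $C_A$, depending on the instance, such that the following hold for all $\lambda\le c$, $\epsilon_0\ge\tau$ and $\mu\in(0,1)$.*

*(i) If $\epsilon_0\ge C$ and $1-\mu\le c\lambda$, then*
$$
\limsup_{k\to\infty}\frac{\|x^k-x^\natural\|_2}{\|x^\natural\|_2}\le C\lambda^{1/(2-p)} .
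$$

*(ii) If $\epsilon_0\le1/C_A$ or $1-\mu\ge\lambda\min\{C\log(1/\lambda),\,C_A\}$, then*
$$
\liminf_{k\to\infty}\frac{\|x^k-x^\natural\|_2}{\|x^\natural\|_2}\ge c .
$$

*Proof.* Part (i) follows from Lemma 4(b) and Theorem 6. In part (ii), the case $1-\mu\ge C\lambda\log(1/\lambda)$ is Theorem 8. In the other cases, a large $C_A$ makes $\hat\epsilon<\min\{\epsilon_A,(1-p)/\sqrt n\}$. By Lemma 4(a), Theorem 7 then applies to the $cn$ spikes with $x_i^\natural\bar x_i\le-1$ given by Lemma 5(a). ∎

Thus, if $\epsilon_0$ is large and $1-\mu=\lambda^a$ with $\lambda\to0$, the signal is recovered for $a>1$ and lost for $a<1$, uniformly in the dimension and for every $p$. This restriction carries over to the local convergence rate.

**Proposition 10.** *If $\epsilon_k=\epsilon_0\mu^k$ and $x^k\to x^*\ne0$, then $\limsup_k\mu^{-k}\|x^k-x^*\|_2>0$.*

*Proof.* Choose $i$ with $x_i^*\ne0$. For large $k$,
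$$
x_i^{k+1}=x_i^k-\nabla_if(x^k)-\lambda p\operatorname{sign}(x_i^*)(|x_i^k|+\epsilon_k)^{p-1}.
$$
Subtract the limit of this equation. If $\|x^k-x^*\|_2=o(\mu^k)$, we obtain $\lambda p(1-p)|x_i^*|^{p-2}\epsilon_k=o(\mu^k)$, which is false. ∎

Consequently, in the setting of Corollary 9, a run whose limit has relative error below $c$ cannot converge linearly with a factor smaller than $1-\lambda\min\{C\log(1/\lambda),C_A\}$. The rule (7) is not subject to this obstruction, because it eventually halves the perturbation at every step.

## 6 Conclusion

The factor $\mu$ is unrestricted in the convergence theory of PIRL1, but it decides whether the method finds a sparse signal. On the spike recovery problem, the critical order of $1-\mu$ is $\lambda$. Slower decay recovers the signal throughout the success region of $\ell_1$ minimization. Faster decay loses a fixed fraction of the spikes, and enlarging the initial perturbation does not help.

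The two bounds match in order on each fixed instance. With constants independent of the dimension they differ by a factor $\log(1/\lambda)$, which is needed only in Step 5 of Theorem 8, and we do not know whether it can be removed. We have not treated other step sizes or perturbations that vary across components.
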